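# Minimax rates for locally adaptive fitting of semiparametric models to heavy-tailed, polynomially mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the parameter curve of a smooth, identifiable, possibly misspecified model for the time-varying spectrum of a nonstationary process. The process has $\nu>2$ bounded moments and strong mixing coefficients $O(l^{-a})$, $a>0$. Its mean and covariances have bounded quadratic variation in time. Put $b=a/(a+1)$ and $\gamma=\min\{1/2,(1-2/\nu)b\}$, and exclude the case $(1-2/\nu)b=1/2$. For a component of the curve in a Besov-type class with indices $m\ge\max\{1,1/p\}$, the minimax rate in probability under squared $L_2$-loss is
$$T^{-2m\gamma/(m+\gamma)}+T^{-2sb},\qquad s=m-(1/p-1/2)_+ .$$
It is attained by a thresholding estimator that uses the constants in the assumptions and an upper bound for $m$, but not $m$ or $p$ themselves. If $a\ge3$, $\nu>4a/(a-1)$ and $m,p\ge1$, a mean squared error of order $T^{-2m/(2m+1)}$ is attained, with no logarithmic factor.

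*MSC:* primary 62M10; secondary 62G05, 62C20

*Keywords:* Locally stationary processes; Whittle likelihood; Nonlinear thresholding; Heavy tails; Strong mixing; Minimax rates

## 1. Introduction

The second-order structure of a long time series often changes during the period of observation. In the framework of Dahlhaus (1997), such changes are described by a spectral density $f(u,\lambda)$ that depends on rescaled time $u=t/T$. A semiparametric model approximates it by $f_{\theta(u)}(\lambda)$, where $\{f_\theta\}$ is, for instance, an ARMA family. The target is the curve $\theta_0(\cdot)$ of best approximations in the Kullback–Leibler sense. It depends nonlinearly on $f$, and its components may differ in smoothness.

Dahlhaus and Neumann (2001, Theorem 4.1) gave the bound
$$\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|_2^2=O\big((\log T/T)^{2m/(2m+1)}+2^{-2j^*s_{\min}}\big)\tag{1.1}$$
for a wavelet estimator with finest scale $j^*$. Here $\theta_0^{(i)}$ lies in a Besov ball with $m,p\ge1$ and $m>1/p$, and $s_{\min}$ is the smallest value of $s=m-(1/p-1/2)_+$ among the components. They assume moments of all orders, exponential mixing, a smooth mean, and a transfer function that is Lipschitz in time.

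In this paper we remove the logarithm from (1.1), using a different estimator, and determine the effect of heavy tails and slow mixing. We assume $\nu>2$ moments and mixing coefficients $O(l^{-a})$, and we allow jumps in the mean and the spectrum. Throughout,
$$\kappa=1-\frac2\nu,\qquad b=\frac a{a+1},\qquad \gamma=\min\Big\{\frac12,\kappa b\Big\},\qquad \kappa b\ne\frac12 .\tag{1.2}$$
Under the regularity conditions of Sections 2–4, and for $m\ge\max\{1,1/p\}$, the minimax rate in probability is $T^{-\varrho}$ with
$$\varrho=\min\Big\{\frac{2m\gamma}{m+\gamma},\ 2sb\Big\}.\tag{1.3}$$

There are three regimes. The first exponent is the classical one if $\kappa b>1/2$, and is smaller if $\kappa b<1/2$. The second exponent arises because a stationary process can imitate a short change of the parameter. It can dominate even when $\gamma=1/2$. For example, if $1<a<2$ and $\nu>4a/(a-1)$, the rate is $T^{-2/3}$ for Lipschitz curves but only $T^{-a/(a+1)}$ for curves of bounded variation. On the classes in (1.1) we obtain the classical rate in mean square as soon as $a\ge3$ and $\nu>4a/(a-1)$.

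Logarithmic factors also occur in the rates of Dahlhaus et al. (1999) for autoregressions and of Dahlhaus and Polonik (2006) for sieve estimators under Gaussianity. Van Bellegem and Dahlhaus (2006) select among Whittle sieve estimators, and Richter and Dahlhaus (2019) choose a global bandwidth by cross validation. The local bandwidth rule of Dahlhaus and Richter (2019) for moment curves assumes all moments and geometric decay of dependence. In regression, heavy-tailed independent errors are treated by Brown et al. (2008), Ben-Hamou and Guyader (2023), and Baraud and Maillard (2025). The first of these papers estimates the median and has no logarithmic loss. Lovas and Tukora (2026) give deviation bounds for median-of-means kernel estimators under strong mixing. To our knowledge, none of this work yields either the upper or the lower bound in (1.3) for the present problem.

Several ingredients have predecessors. The exponent $\kappa b$ is that of the Marcinkiewicz–Zygmund laws of Rio (1995). For independent data, lower bounds based on rare large values appear in Devroye et al. (2016). Averages of nonlinear estimates from short segments are studied by Jacod and Rosenbaum (2013) and Mies (2022). Our polynomial fit is a variant of that of Rousseeuw (1984), and robust multiscale pyramids go back to Donoho and Yu (2000). Thresholds that depend on rank are used by Abramovich et al. (2006) and Bogdan et al. (2015).

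Section 2 describes the processes. Section 3 constructs empirical multiscale coefficients, and Section 4 states the upper and lower bounds. Appendix A contains two general inequalities, and Appendix B the remaining proofs.

## 2. A framework for the local analysis of heavy-tailed processes

### 2.1. Local stationarity and mixing

We observe $X_t=X_{t,T}$, $t=1,\dots,T$. Let $f(u,\lambda)\ge0$ be even in $\lambda$, and put
$$c(u,h)=\int_{-\pi}^\pi f(u,\lambda)\cos(h\lambda)\,d\lambda,\qquad c_u=(c(u,h))_{h\ge0}.$$
Let $V_2(g)$ be the supremum of $\sum_k|g(u_k)-g(u_{k-1})|^2$ over all partitions of $[0,1]$. Let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, $A\in\sigma(X_{t'}:t'\le t)$ and $B\in\sigma(X_{t'}:t'\ge t+l)$. We fix $K\ge1$, $\nu>2$ and $a>0$, subject to (1.2), and assume the following.

**(C1)** $\mathbb EX_t=\mu(t/T)$ with $V_2(\mu)\le K$. For all $h\ge0$, we have $\sup_u|c(u,h)|\le K$, $V_2(c(\cdot,h))\le K(1+h)^2$, and
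$$\sum_{t=1}^{T-h}|\operatorname{cov}(X_t,X_{t+h})-c(t/T,h)|^2\le K(1+h)^2 .$$

**(C2)** $Y_t=X_t-\mu(t/T)$ satisfies $\mathbb E|Y_t|^\nu\le K$, and $\alpha(l)\le Kl^{-a}$ for $l\ge1$.

**Remark 1.** Under (A1)–(A3) of Dahlhaus and Neumann (2001), $\mu$ and the functions $c(\cdot,h)$ are uniformly Lipschitz, and each covariance difference in (C1) is $O((1+h)/T)$. Hence (C1) and (C2) then hold for every $\nu$ and $a$, with a suitable $K$.

The symbols $\lesssim$, $\asymp$ and $O$ hide constants that depend only on the model, on $\nu,a,K$, and, where these occur, on the quantities $d,m,p,R,\Lambda$ introduced below.

### 2.2. Some properties of lagged products

The products $Y_tY_{t+h}$ may have infinite variance or nonsummable covariances. We therefore split them into a part controlled in $L_2$ and a part that is small in $L_1$.

**Lemma 2.1.** *Suppose that (C2) holds.*

(i) *For all $n\ge1$ and $h\ge0$ there is a decomposition $Y_tY_{t+h}-\mathbb EY_tY_{t+h}=\xi'_{t,h}+\xi''_{t,h}$ such that, uniformly in $t$,*
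$$\sum_{t'}|\mathbb E\,\xi'_{t,h}\xi'_{t',h}|\lesssim(1+h)n^{1-2\gamma},\qquad \mathbb E|\xi''_{t,h}|\lesssim n^{-\gamma}.$$

(ii) *If $S$ consists of $N$ consecutive times and the $x_t\in[-1,1]$ are nonrandom, then*
$$\mathbb E\Big(N^{-1}\sum_{t\in S}x_tY_t\Big)^2\lesssim N^{-\gamma/(1-\gamma)}.$$

## 3. Fitting the model on short segments

Let $\Theta$ be a compact subset of a Euclidean space, and let the model densities $f_\theta$ be positive and even. Put
$$g(\theta)=\int_{-\pi}^\pi\log f_\theta(\lambda)\,d\lambda,\qquad w_h(\theta)=\frac{2-1_{\{h=0\}}}{2\pi}\int_{-\pi}^\pi\frac{\cos(h\lambda)}{f_\theta(\lambda)}\,d\lambda .$$

**(C3)** On an open neighbourhood of $\Theta$, the functions $g$ and $w_h$ have bounded continuous derivatives of orders $0$ to $3$. Those of $w_h$ are bounded by $\omega_h$, where $\sum_{h\ge0}(1+h)\omega_h<\infty$.

For a bounded sequence $c$, define
$$\|c\|=\sum_{h\ge0}\omega_h|c(h)|,\qquad D(\theta,c)=g(\theta)+\sum_{h\ge0}w_h(\theta)c(h).$$
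Then $D(\theta,c_u)=\int\{\log f_\theta+f(u,\cdot)/f_\theta\}\,d\lambda$ is the Whittle criterion. We denote its minimizer over $\Theta$ by $\theta_0(u)$. The density $f(u,\cdot)$ need not belong to the model.

**(C4)** For every $u$, the ball of radius $1/K$ around $\theta_0(u)$ lies in $\Theta$, and
$$D(\theta,c_u)-D(\theta_0(u),c_u)\ge|\theta-\theta_0(u)|^2/K\qquad(\theta\in\Theta).$$

**Remark 2.** Condition (C4) follows from (A4)(ii) and (iii) of Dahlhaus and Neumann (2001). Condition (C3) is not among their listed assumptions, but their Lemma 2.1 requires the same kind of summability and is applied to derivatives of $1/f_\theta$. It holds for compact sets of causal, invertible ARMA parameters with positive innovation variance.

**Lemma 3.1.** *Suppose that (C1), (C3) and (C4) hold. For each $u$ there is a linear map $\Gamma_uc=\sum_h\Gamma_{u,h}c(h)$, with $|\Gamma_{u,h}|\lesssim\omega_h$, such that for every bounded $c$ and every minimizer $\theta$ of $D(\cdot,c)$ over $\Theta$,*
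$$|\theta-\theta_0(u)-\Gamma_u(c-c_u)|\lesssim\min\{\|c-c_u\|,\|c-c_u\|^2\}.$$

For a segment $S$ of $N_S$ consecutive times, with sample mean $\bar X_S$, let
$$\hat c_S(h)=N_S^{-1}\sum_{t:\ t,\,t+h\in S}(X_t-\bar X_S)(X_{t+h}-\bar X_S).$$
Let $\hat\theta_S$ minimize $D(\cdot,\hat c_S)$ over $\Theta$. This is the ordinary Whittle estimate on $S$. All minimizers are chosen measurably.

From now on we fix a component $i$. Suppose that an interval $J$ contains $n\ge1$ of the points $t/T$, and write $\langle\cdot\rangle_J$ for the average over them. Divide these times into $\lceil n^\gamma\rceil$ segments whose lengths differ by at most one, and put
$$Z_J=\sum_S\frac{N_S}{n}\,\hat\theta_S^{(i)}.$$
The segment length, of order $n^{1-\gamma}$, varies with the scale. It makes the second-order effects of both noise and nonstationarity $O(n^{-\gamma})$.

**Theorem 3.1.** *Under (C1)–(C4), $\ \mathbb E|Z_J-\langle\theta_0^{(i)}\rangle_J|\lesssim n^{-\gamma}$ uniformly in $J$.*

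### 3.1. A multiscale expansion of the parameter curve

Fix an integer $d\ge1$. Let $\mathcal I_j$ be the partition of $(0,1]$ into $2^j$ equal half-open intervals, and let $I^-\in\mathcal I_{j-1}$ be the parent of $I\in\mathcal I_j$. For a bounded function $F$, put $E_I(F)=\inf_{\deg P<d}\sup_I|F-P|$. For
$$0<p\le\infty,\qquad\max\{1/2,1/p\}\le m\le d,\qquad R>0,\tag{3.1}$$
define $s=m-(1/p-1/2)_+$ and
$$\mathcal F(m,p,R)=\big\{F:\ \|(E_I(F))_{I\in\mathcal I_j}\|_{\ell_p}\le R\,2^{-j(m-1/p)}\text{ for all }j\ge0\big\}.$$

For suitable $R$, this class contains the Besov balls of Dahlhaus and Neumann (2001), defined by $C^d$ wavelets with $p\ge1$ and $1/p<m<d$. Indeed, the wavelets of level $l\ge j$ contribute $O(2^{-l(m-1/p)})$ to the $\ell_p$-norm above. By Taylor's formula, those of level $l<j$ contribute $O(2^{-j(m-1/p)}2^{-(j-l)(d-m)})$. The classes also cover functions of bounded variation ($m=p=1$) and piecewise $m$-Hölder functions with a bounded number of jumps ($p=1/m$).

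Put
$$\zeta=\frac1{8d},\qquad Q=\frac{2+d/\gamma}{\zeta},\qquad H=\lceil4Q\rceil,\qquad L=2H+2d .$$
Divide $I\in\mathcal I_j$ into $L$ equal half-open intervals $J$. Let $\hat P_I$ be a polynomial of degree less than $d$ that minimizes the $(H+1)$th largest of the residuals $|Z_J-\langle P\rangle_J|$. Our empirical coefficients are the polynomials
$$\tilde\beta_I=(\hat P_I-\hat P_{I^-})|_I .$$
For a function on $I$, the symbol $|\cdot|$ denotes the supremum norm on $I$.

## 4. Locally adaptive estimation by rank-dependent thresholding

Let $j_0=\lfloor\log_2T^{\gamma/(d+\gamma)}\rfloor$, and choose an integer $j^*\ge j_0$ with $2^{j^*}\le T/(2L)$. Write
$$n_j=T2^{-j},\qquad\sigma_j=n_j^{-\gamma},\qquad\delta_j=2^jn_j^{-a}.$$
At each level $j$, arrange the $|\tilde\beta_I|$ in decreasing order, breaking ties by position. If $I$ has rank $r$, put
$$\hat\beta_I=\Big(1-\frac{\lambda_{j,r}}{|\tilde\beta_I|}\Big)_+\tilde\beta_I,\qquad\lambda_{j,r}=\Lambda\sigma_j(2^j/r)^\zeta ,$$
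with $\hat\beta_I=0$ if $\tilde\beta_I=0$. The estimator is
$$\hat\theta^{(i)}=\sum_{I\in\mathcal I_{j_0}}\hat P_I1_I+\sum_{j_0<j\le j^*}\ \sum_{I\in\mathcal I_j}\hat\beta_I1_I .$$
It does not depend on $m$, $p$ or $R$.

Let $\mathcal P$ be the class of processes, with their functions $\mu$ and $f$, that satisfy (C1), (C2), (C4) and $\theta_0^{(i)}\in\mathcal F(m,p,R)$. No further smoothness is required of the other components.

**Theorem 4.1.** *Suppose that (1.2) and (C3) hold. There is a $\Lambda_*$, depending only on the model and on $\nu,a,K,d$, with the following property. For $\Lambda\ge\Lambda_*$ and $(m,p,R)$ as in (3.1), there is a constant $C$ such that, for all $T$ and all admissible $j^*$,*

(i) $\displaystyle\sup_{\mathcal P}P\Big(\|\hat\theta^{(i)}-\theta_0^{(i)}\|_2^2>C\big\{T^{-2m\gamma/(m+\gamma)}+2^{-2j^*s}\big\}\Big)\le C'(T^{-1}+\delta_{j^*})$,

(ii) $\displaystyle\sup_{\mathcal P}\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|_2^2\le C\big\{T^{-2m\gamma/(m+\gamma)}+2^{-2j^*s}+n_{j^*}^{-a}\log T\big\}$.

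*The constant $C'$ depends only on the model and on $\nu,a,K,d$.*

The first case of the next corollary covers all the smoothness classes in (1.1). The second also covers piecewise smooth curves with jumps.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $a>1$ and $\nu>4a/(a-1)$. Suppose that either*

(i) *$a\ge3$, $m\ge1$, $p\ge1$ and $2^{j^*}\asymp T^{2/3}$, or*

(ii) *$a>2d$ and $2^{j^*}\asymp T^{2d/(2d+1)}$.*

*Then $\sup_{\mathcal P}\mathbb E\|\hat\theta^{(i)}-\theta_0^{(i)}\|_2^2=O(T^{-2m/(2m+1)})$.*

For lower bounds we need one regular point in the model.

**(C5)** There is an interior point $\theta_*$ of $\Theta$ near which $f_\theta$ is infinitely differentiable in $\theta$, with $f_\theta$, $1/f_\theta$ and each derivative bounded uniformly in $(\theta,\lambda)$. The centred stationary Gaussian process $W$ with spectral density $f_{\theta_*}$ has mixing coefficients $O(l^{-a})$. Its covariance sequence $c_*$ satisfies $D(\theta,c_*)-D(\theta_*,c_*)\gtrsim|\theta-\theta_*|^2$ on $\Theta$.

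In the ARMA models of Remark 2, this holds at any identifiable interior point with nonsingular information matrix.

**Theorem 4.2.** *Suppose that (1.2), (3.1), (C3) and (C5) hold, and that $K$ is sufficiently large. There is a constant $C$ such that, for all large $T$, every estimator $\check\theta$ satisfies*

(i) $\displaystyle\sup_{\mathcal P}P\big(\|\check\theta-\theta_0^{(i)}\|_2^2\ge T^{-2m\gamma/(m+\gamma)}/C\big)\ge1/7$,

(ii) $\displaystyle\sup_{\mathcal P}P\big(\|\check\theta-\theta_0^{(i)}\|_2^2\ge2^{-2js}/C\big)\ge\delta_j/C$ *whenever $p\le2$ and $4\le2^j\le T^b$.*

Thus, for $p\le2$ and $T^{-1}\le\delta_{j^*}\le1$, the trade-off between accuracy and confidence in Theorem 4.1(i) is optimal up to constants.

**Corollary 4.2.** *In the setting of Theorem 4.2, let $p\le2$ or $m\ge1$. Then $T^{-\varrho}$, with $\varrho$ from (1.3), is the minimax rate in probability, in the following sense. For $\Lambda\ge\Lambda_*$ and each $\epsilon>0$, there are a choice of $j^*$ that does not depend on $(m,p,R)$, and constants $C_\epsilon$ and $C$, such that*
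$$\limsup_{T\to\infty}\ \sup_{\mathcal P}P\big(\|\hat\theta^{(i)}-\theta_0^{(i)}\|_2^2>C_\epsilon T^{-\varrho}\big)\le\epsilon,$$
$$\liminf_{T\to\infty}\ \inf_{\check\theta}\sup_{\mathcal P}P\big(\|\check\theta-\theta_0^{(i)}\|_2^2\ge T^{-\varrho}/C\big)>0 .$$

It follows that the conditions on $\nu$ and $a$ in Corollary 4.1(ii) are sharp apart from equality cases. If $\kappa b<1/2$, the classical rate fails on every class. If $a<2d$, it fails for $m=d$, $p=1/d$.

**Remark 3.** We do not adapt to $\nu$, $a$ or $K$. As in Dahlhaus and Neumann (2001), the threshold constant must be sufficiently large, and our other tuning constants are chosen for ease of proof. If $\kappa b=1/2$, decreasing $\nu$ slightly gives the upper bounds for every $\gamma<1/2$, but we do not determine the exact rate. The lower bounds use processes that need not belong to the fitted model, so faster rates may be possible under further structural assumptions.

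## Appendix A. Inequalities for counts and for ranked thresholds

**Lemma A.1.** *Suppose that (C2) holds. Let $I_1,\dots,I_M$ be consecutive intervals of length $\ell\ge1/T$. Let $A_k$ be an event determined by the $X_t$ with $t/T\in I_k$, and let $P(A_k)\le\bar\pi$. If $y\ge1$ and $z=4\mathrm eM\bar\pi/y\le1$, then*
$$P\Big(\sum_k1_{A_k}\ge y\Big)\le2z^{\max\{1,y/4\}}+4KM(T\ell)^{-a}/y .$$

**Proof.** If the sum is at least $y$, then the odd or the even indices contribute at least $y/2$. Let $\Phi$ be $0$ on $[0,y/4]$, $1$ on $[y/2,\infty)$, and linear in between. It suffices to bound $\mathbb E\Phi(N)$, where $N$ is the count for one parity.

Replace the indicators in $N$, from last to first, by independent Bernoulli variables with the same means. Replacing $1_{A_k}$ changes the expectation by $\pm\operatorname{cov}(U,1_{A_k})$. Here $U$ is a unit increment of $\Phi$, averaged over the variables already replaced. It lies in $[0,4/y]$ and is determined by the observations in $I_1,\dots,I_{k-2}$. Writing $U=\int_0^{4/y}1_{\{U>x\}}\,dx$ bounds the change by $4K(T\ell)^{-a}/y$.

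There are $M$ replacements for the two parities together. For the resulting independent sum $N'$ and $r=\lfloor y/4\rfloor+1$,
$$\mathbb E\Phi(N')\le P(N'\ge r)\le(\mathrm eM\bar\pi/r)^r\le z^{\max\{1,y/4\}}.\qquad\square$$

For a finite family $(x_k)$ of elements of normed spaces, let $x^*(r)$ be the $r$th largest of the norms $|x_k|$. Counting exceedances gives
$$(x+y)^*(r)\le x^*(\lceil r/2\rceil)+y^*(\lceil r/2\rceil).\tag{A.1}$$
The next lemma is deterministic, so the signal in it may depend on the noise.

**Lemma A.2.** *Let $y_k=\beta_k+e_k$ with $|y_k|,|\beta_k|\le B$, $k=1,\dots,M$. Let $\lambda_1\ge\dots\ge\lambda_M>0$ satisfy $e^*(\lceil r/2\rceil)\le\lambda_r$ for all $r>r_0$. Put $\hat y_k=(1-\lambda_r/|y_k|)_+y_k$, where $r$ is the rank of $|y_k|$. Then*
$$\sum_k|\hat y_k-\beta_k|^2\le16\sum_r\min\{\beta^*(r),\lambda_r\}^2+8r_0B^2 .$$

**Proof.** If $k$ has rank $r>r_0$, then (A.1) gives $|\hat y_k|=(y^*(r)-\lambda_r)_+\le\beta^*(\lceil r/2\rceil)$. Hence $\hat y^*(r)\le\beta^*(\lceil r/2\rceil)$ for $r>r_0$. Also $(\hat y-y)^*(r)\le\lambda_r$ for all $r$.

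Apply (A.1) to the two decompositions $\hat y+(-\beta)$ and $(\hat y-y)+e$ of $\hat y-\beta$. For $r>2r_0$ this yields
$$(\hat y-\beta)^*(r)\le2\min\{\beta^*(\lceil r/4\rceil),\lambda_{\lceil r/4\rceil}\}.$$
For $r\le2r_0$ the left side is at most $2B$. Squaring and summing proves the claim. $\square$

## Appendix B. Proofs

We use two standard facts about the strong mixing coefficient of two $\sigma$-fields. The first is the inequality of Davydov (1968): if $q_1,q_2\in(1,\infty]$ and $1/q_1+1/q_2<1$, then
$$|\operatorname{cov}(U,V)|\le12\,\alpha(\sigma(U),\sigma(V))^{1-1/q_1-1/q_2}\,\|U\|_{L_{q_1}}\|V\|_{L_{q_2}}.\tag{B.1}$$
The second is that the mixing coefficients of a sum of two independent processes are at most the sums of their mixing coefficients (Bradley, 2005, Section 5).

**Proof of Lemma 2.1.** (i) Put $q=\nu/2$ and $\xi_t=Y_tY_{t+h}-\mathbb EY_tY_{t+h}$. Then $\|\xi_t\|_{L_q}\lesssim1$ and $\kappa=1-1/q$. The number
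$$1-a(1-2/q)=1+a-2a\kappa$$
has the sign of $1/2-\kappa b$.

If $\kappa b>1/2$, then $q>2$ and $a(1-2/q)>1$. By (B.1), $|\mathbb E\xi_t\xi_{t+h+l}|\lesssim l^{-a(1-2/q)}$ for $l\ge1$, and the other covariances are bounded. So we may take $\xi'=\xi$ and $\xi''=0$.

Now let $\gamma=\kappa b<1/2$ and $k=\lceil n^{1/(1+a)}\rceil$. If $q>2$, put $\eta_t=\xi_t$. If $q\le2$, let $\eta_t$ be the centred version of $\xi_t1_{\{|\xi_t|\le k^{a/q}\}}$. In both cases $\|\eta_t\|_{L_q}\lesssim1$ and $\mathbb E|\xi_t-\eta_t|\lesssim k^{-a\kappa}$.

Let $\mathcal A_t=\sigma(X_{t'}:t'\le t)$, which is trivial for $t\le0$. Define
$$\xi'_t=\eta_t-\mathbb E(\eta_t\mid\mathcal A_{t-k}),\qquad\xi''_t=\xi_t-\xi'_t .$$
Applying (B.1) to $\eta_t$ and the sign of the conditional expectation gives $\mathbb E|\mathbb E(\eta_t\mid\mathcal A_{t-k})|\lesssim k^{-a\kappa}$. Hence $\mathbb E|\xi_t''|\lesssim k^{-a\kappa}\le n^{-\gamma}$.

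Since $\xi'_{t'}$ is $\mathcal A_{t'+h}$-measurable, $\mathbb E\xi'_{t'}\xi'_t=0$ for $t-t'\ge h+k$. If $q\le2$, each remaining term is at most $\max_t\mathbb E\eta_t^2\lesssim k^{a(2-q)/q}=k^{a-2a\kappa}$ in absolute value. If $q>2$, the terms with $|t-t'|\le h$ are bounded. For $t-t'=h+l$ with $1\le l<k$, we then have by (B.1)
$$|\mathbb E\xi'_{t'}\xi'_t|\le|\operatorname{cov}(\xi'_{t'},\eta_t)|+|\operatorname{cov}(\mathbb E(\xi'_{t'}\mid\mathcal A_{t-k}),\eta_t)|\lesssim l^{-a(1-2/q)} .$$
In either case the sum over $t'$ is $\lesssim(1+h)k^{1+a-2a\kappa}\lesssim(1+h)n^{1-2\gamma}$.

(ii) By (B.1), $|\mathbb EY_tY_{t+l}|\lesssim(1+l)^{-a\kappa}$. If $\gamma=1/2$, then $a>1$ and $a\kappa>(1+a)/2>1$. If $\gamma<1/2$, then $a\kappa=\gamma(1+a)\ge\gamma/(1-\gamma)$ because $\gamma\le b$, and $\gamma/(1-\gamma)<1$. In both cases the claim follows by summing the covariances. $\square$

**Proof of Lemma 3.1.** Write $\theta_0=\theta_0(u)$ and $x=\|c-c_u\|$. By (C3) and compactness, $w_h$ is Lipschitz on $\Theta$ with constant $O(\omega_h)$. Since $D(\theta,c)\le D(\theta_0,c)$, condition (C4) gives
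$$|\theta-\theta_0|^2/K\le\sum_h\{w_h(\theta)-w_h(\theta_0)\}\{c_u(h)-c(h)\}\lesssim|\theta-\theta_0|\,x .$$
Thus $|\theta-\theta_0|\lesssim x$.

By (C4), the eigenvalues of $\nabla^2D(\theta_0,c_u)$ are at least $2/K$. Put $\Gamma_{u,h}=-\nabla^2D(\theta_0,c_u)^{-1}\nabla w_h(\theta_0)$. The quantity to be bounded is then $O(x)$ for every $x$. If $x$ is below a small constant, $\theta$ lies inside the ball in (C4), and Taylor's formula gives
$$0=\nabla D(\theta,c)=\nabla^2D(\theta_0,c_u)(\theta-\theta_0)+\sum_h\nabla w_h(\theta_0)\{c(h)-c_u(h)\}+O(x^2).$$
This proves the bound $O(x^2)$ for small $x$. For all other $x$ it follows from the bound $O(x)$. $\square$

**Proof of Theorem 3.1.** Every segment has length $N_S\asymp n^{1-\gamma}$. Put
$$v_S=\max_{t,t'\in S}\big\{|\mu(t/T)-\mu(t'/T)|^2+\|c_{t/T}-c_{t'/T}\|^2\big\}.$$
Minkowski's inequality, (C1) and (C3) give $\sum_Sv_S\lesssim1$. Therefore
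$$\sum_S(N_S/n)\,v_S\lesssim n^{-\gamma}.\tag{B.2}$$

(i) *Decomposition of the sample covariances.* We apply Lemma 2.1(i) with the same $n$ on all segments. With $S_h=\{t:t,t+h\in S\}$, define $A_S$ and $R_S$ by
$$A_S(h)=N_S^{-1}\sum_{t\in S_h}\xi'_{t,h},\qquad\hat c_S=N_S^{-1}\sum_{t\in S}c_{t/T}+A_S+R_S .$$
By Minkowski's inequality,
$$\mathbb E\|A_S\|^2\lesssim n^{1-2\gamma}/N_S\lesssim n^{-\gamma}.\tag{B.3}$$

Put $\Delta_t=\mu(t/T)-\mathbb E\bar X_S$ and $\bar Y_S=\bar X_S-\mathbb E\bar X_S$. Then
$$\begin{aligned}N_SR_S(h)={}&\sum_{S_h}\xi''_{t,h}+\sum_{S_h}\{\mathbb EY_tY_{t+h}-c(t/T,h)\}-\sum_{S\setminus S_h}c(t/T,h)\\&+\sum_{S_h}\big\{Y_t(\Delta_{t+h}-\bar Y_S)+Y_{t+h}(\Delta_t-\bar Y_S)+(\Delta_t-\bar Y_S)(\Delta_{t+h}-\bar Y_S)\big\}.\end{aligned}$$
Take expected absolute values, sum over $S$, and divide by $n$. The first three sums contribute $O(n^{-\gamma})$, $O((1+h)n^{-1/2})$ and $O(hn^{\gamma-1})$, the second by (C1) and the Cauchy–Schwarz inequality.

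For the fourth sum, note that $|\Delta_t|\le v_S^{1/2}$. Lemma 2.1(ii) and the Cauchy–Schwarz inequality bound its $L_1$-norm by $O(N_S(v_S+n^{-\gamma}))$. Using (B.2), (C3) and $\gamma\le1/2$, we obtain
$$\sum_S(N_S/n)\,\mathbb E\|R_S\|\lesssim n^{-\gamma}.\tag{B.4}$$

(ii) *Linearization.* Let $u_S$ be the first rescaled time of $S$. Apply Lemma 3.1 at $u_S$ with $c=\hat c_S$, and also with $c=c_{t/T}$ for each $t\in S$. We have $\|\hat c_S-c_{u_S}\|\le\|A_S\|+v_S^{1/2}+\|R_S\|$. Moreover, $\min\{x+y,(x+y)^2\}\le4x^2+2y$ for $x,y\ge0$. Subtracting the expansions therefore gives
$$\hat\theta_S-N_S^{-1}\sum_{t\in S}\theta_0(t/T)=\Gamma_{u_S}A_S+O(\|A_S\|^2+v_S+\|R_S\|).$$
By (B.2)–(B.4), the weighted average of the remainders is $O(n^{-\gamma})$ in $L_1$. The weighted average of the leading terms is
$$n^{-1}\sum_h\sum_S\sum_{t\in S_h}\Gamma_{u_S,h}\,\xi'_{t,h}.$$
Its coefficients are nonrandom. By Lemma 2.1(i), its $L_2$-norm is $\lesssim\sum_h\omega_h(1+h)^{1/2}n^{-\gamma}\lesssim n^{-\gamma}$. $\square$

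**Proof of Theorem 4.1.** Write $F=\theta_0^{(i)}$, $E_I=E_I(F)$ and $r_T=T^{-m\gamma/(m+\gamma)}$.

(i) *The polynomial fits.* Let $\varepsilon_I$ be the $(H+1)$th largest of the errors $|Z_J-\langle F\rangle_J|$ over the $L$ subintervals of $I$. Let $\Pi_I$ be a polynomial attaining $E_I$. The fitting criterion is at most $\varepsilon_I+E_I$ at $\Pi_I$, and hence at $\hat P_I$. So
$$|\langle\hat P_I-\Pi_I\rangle_J|\le2(\varepsilon_I+E_I)$$
for at least $L-2H=2d$ subintervals.

Choose $d$ of these, no two adjacent. Each contains a point at which $\hat P_I-\Pi_I$ equals its average, and these points are at least $2^{-j}/L$ apart. Lagrange interpolation gives $|\hat P_I-\Pi_I|\lesssim\varepsilon_I+E_I$. Put $U_I=\varepsilon_I(\varepsilon_I+E_I)^{-1}(\hat P_I-\Pi_I)$, with $0/0=0$, and $P_I=\hat P_I-U_I$. Then
$$|U_I|\lesssim\varepsilon_I,\qquad|P_I-F|\lesssim E_I .\tag{B.5}$$
Consequently $\tilde\beta_I=\beta_I+e_I$, where $\beta_I=(P_I-P_{I^-})|_I$ and
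$$|\beta_I|\lesssim E_{I^-},\qquad|e_I|\lesssim\varepsilon_I+\varepsilon_{I^-}.\tag{B.6}$$
All these quantities are uniformly bounded, since $\Theta$ is compact.

(ii) *The ordered errors.* Each subinterval of $I\in\mathcal I_j$ contains at least $n_j/(2L)$ time points. Theorem 3.1 gives $P(|Z_J-\langle F\rangle_J|>x\sigma_j)\lesssim1/x$. Lemma A.1 with $M=L$ and $y=H+1$ then yields
$$P(\varepsilon_I>x\sigma_j)\lesssim x^{-Q}+n_j^{-a}\qquad(x>0),$$
where the bound is trivial for bounded $x$.

Let $\varepsilon_j^*$ be the decreasing rearrangement of $(\varepsilon_I)_{I\in\mathcal I_j}$. For $y\in\{1,2,4,\dots,2^j\}$, consider
$$\mathcal B_{j,y}=\{\varepsilon^*_j(y)>\Lambda_0\sigma_j(2^j/y)^\zeta\}.$$
Since $\varepsilon_I$ depends only on the observations in $I$, we can use Lemma A.1 again, now with $M=2^j$ and
$$z=C_1\Lambda_0^{-Q}(y/2^j)^{Q\zeta-1}+C_1\delta_j/y .$$
Fix $\Lambda_0$ so that $C_1\Lambda_0^{-Q}\le1/(2\mathrm e)$. If also $C_1\delta_j/y\le1/(2\mathrm e)$, then $z^{\max\{1,y/4\}}\le z\,\mathrm e^{1-y/4}$. As $Q\zeta-1=(d+\gamma)/\gamma$, we obtain
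$$P(\mathcal B_{j,y})\lesssim\delta_j'/y,\qquad\delta'_j=2^{-j(d+\gamma)/\gamma}+\delta_j .$$
If $C_1\delta_j/y>1/(2\mathrm e)$, this bound is trivial.

Let $o_j$ be twice the largest $y$ for which $\mathcal B_{j,y}$ occurs, and let $o_j=0$ if there is none. Summation over $y$ gives
$$P(o_j>0)\lesssim\delta_j',\qquad\mathbb Eo_j\lesssim(j+1)\delta_j' .\tag{B.7}$$
Rounding $r$ down to a power of two shows that
$$\varepsilon^*_j(r)\le2\Lambda_0\sigma_j(2^j/r)^\zeta\qquad(r>o_j).\tag{B.8}$$
No constant so far depends on $m$, $p$, $R$ or $\Lambda$.

(iii) *The error at one level.* Let $j_0<j\le j^*$ and $r_0=8(o_j+o_{j-1})$. By (A.1), (B.6) and (B.8), for $r>r_0$,
$$e^*(\lceil r/2\rceil)\lesssim\varepsilon^*_j(\lceil r/4\rceil)+\varepsilon^*_{j-1}(\lceil r/8\rceil)\lesssim\sigma_j(2^j/r)^\zeta .$$
Let $\Lambda_*$ be the resulting constant. Then Lemma A.2 applies for $\Lambda\ge\Lambda_*$. By (B.6) and the definition of $\mathcal F$, we have $\beta^*(r)\lesssim2^{-jm}(2^j/r)^{1/p}$. Hence
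$$\Big\|\sum_{I\in\mathcal I_j}(\hat\beta_I-\beta_I)1_I\Big\|_2^2\lesssim S_j^2+2^{-j}(o_j+o_{j-1}),\tag{B.9}$$
where
$$S_j^2=\int_0^1\min\{2^{-jm}x^{-1/p},\sigma_jx^{-\zeta}\}^2\,dx .$$

Define the real number $j_1\ge j_0$ by $2^{j_1}=T^{\gamma/(m+\gamma)}$, so that $2^{-j_1m}=\sigma_{j_1}=r_T$. For $j\le j_1$ we have $S_j\lesssim\sigma_j=r_T2^{-(j_1-j)\gamma}$.

For $j>j_1$, observe that $1/p\le m\le d$ and $\gamma\le1/2$ imply
$$\frac{\gamma}{(m+\gamma)p}+\zeta\le\frac{d}{2d+1}+\frac1{8d}<\frac12 .$$
We can therefore choose $\vartheta\in(\gamma/(m+\gamma),1)$ with $\vartheta/p+\zeta<1/2$. The inequality $\min\{x,y\}\le x^\vartheta y^{1-\vartheta}$ gives
$$S_j\lesssim2^{-jm\vartheta}\sigma_j^{1-\vartheta}=r_T\,2^{-(j-j_1)\{(m+\gamma)\vartheta-\gamma\}} .$$
Both series are geometric, so $\sum_jS_j\lesssim r_T$.

(iv) *Summation over the levels.* The $\beta_I$ telescope, and so
$$\hat\theta^{(i)}-F=\sum_{I\in\mathcal I_{j_0}}U_I1_I+\sum_{j_0<j\le j^*}\sum_{I\in\mathcal I_j}(\hat\beta_I-\beta_I)1_I+\sum_{I\in\mathcal I_{j^*}}(P_I-F)1_I .$$
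By (B.5) and (B.8), the first sum has squared norm $\lesssim\sigma_{j_0}^2+2^{-j_0}o_{j_0}$, and $\sigma_{j_0}\le r_T$. The last sum has squared norm $\lesssim2^{-j^*}\sum_IE_I^2\lesssim2^{-2j^*s}$. Here we use $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ for $p\le2$, and Hölder's inequality for $p>2$. Together with (B.9), this yields
$$\|\hat\theta^{(i)}-F\|_2\lesssim r_T+2^{-j^*s}+\sum_{j=j_0}^{j^*}(2^{-j}o_j)^{1/2}.$$

By (B.7) and the choice of $j_0$, the last sum vanishes outside an event of probability $O(T^{-1}+\delta_{j^*})$. This proves assertion (i). By (B.7) and Minkowski's inequality, its second moment is $O(T^{-1}+n_{j^*}^{-a}\log T)$. Since $T^{-1}\le r_T^2$, assertion (ii) follows. $\square$

**Proof of Corollary 4.1.** The condition on $\nu$ is equivalent to $\kappa b>1/2$, so $\gamma=1/2$. We apply Theorem 4.1(ii).

In case (i), $2s\ge2m-1$, and $\frac23(2m-1)\ge2m/(2m+1)$ for $m\ge1$. The last term of the bound is $O(T^{-1}\log T)$.

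In case (ii), $2s\ge1$ and $n_{j^*}\asymp T^{1/(2d+1)}$. The last two terms are therefore $O(T^{-2d/(2d+1)})$, and $m\le d$. $\square$

**Proof of Theorem 4.2.**

(i) *A perturbation that moves the $i$th component.* Lemma 3.1 applies to $W$ and gives a linear map $\Gamma_*$. For $\theta$ near $\theta_*$, let $c^\theta$ be the covariance sequence of $f_\theta$. Then $\theta$ minimizes $D(\cdot,c^\theta)$, and $\|c^\theta-c_*\|\lesssim|\theta-\theta_*|$. Hence
$$\theta-\theta_*=\Gamma_*(c^\theta-c_*)+O(|\theta-\theta_*|^2),$$
so there is a first lag $h_0$ with $\Gamma^{(i)}_{*,h_0}\ne0$.

If $h_0=0$, let $G$ be Gaussian white noise. Otherwise let $G$ be the sum of such a noise and its shift by $h_0$. The covariance sequence $\chi$ of $G$ satisfies $(\Gamma_*\chi)^{(i)}\ne0$.

Consider sequences $z$ supported on $\{0,\dots,h_0\}$ with $|z|\le\eta_0$, where $\eta_0$ is small. Then $c_*+z$ has a positive spectral density. The function $D(\cdot,c_*+z)$ is uniformly strongly convex on a fixed small ball around $\theta_*$. Outside that ball it exceeds its value at $\theta_*$ by a fixed amount. Thus (C4) holds for large $K$.

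By the implicit function theorem, the $i$th component $\Psi(z)$ of the minimizer is infinitely differentiable, and $\nabla\Psi(0)\cdot\chi\ne0$. After decreasing $\eta_0$, we have for $\rho>0$
$$|\Psi(z')-\Psi(z)|\gtrsim\rho\quad\text{if }|z|,|z'|\le\eta_0\text{ and }|z'-z-\rho\chi|\le\eta_0\rho .\tag{B.10}$$

(ii) *Processes with random bursts.* Let $\pi(\cdot):\mathbb R\to[0,\bar\pi]$ with $\bar\pi\le1$. Let the numbers $\psi_l\in[0,\sqrt A]$ vanish unless $0\le l<k$. For $\tau\in\mathbb Z$, take Bernoulli variables $B_\tau$ with means $\pi(\tau/T)$ and copies $G^{(\tau)}$ of $G$, all independent of each other and of $W$. Put
$$X_t=W_t+U_t,\qquad U_t=\sum_\tau B_\tau\psi_{t-\tau}G_t^{(\tau)} .$$
Then $\mu=0$, and $\operatorname{cov}(X_t,X_{t+h})=c(t/T,h)$ exactly, where
$$c_u=c_*+z(u),\qquad z_h(u)=\chi(h)\sum_l\pi(u-l/T)\psi_l\psi_{l+h}.\tag{B.11}$$

We claim that (C2) holds for large $K$ if
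$$k^{1+a}\bar\pi\lesssim1,\qquad A^{\nu/2}k\bar\pi\lesssim1 .\tag{B.12}$$
Given the $B_\tau$, the variable $U_t$ is Gaussian with variance at most $A\chi(0)N_t$, where $N_t=\sum_{t-k<\tau\le t}B_\tau$. Since $k\bar\pi\lesssim1$, every fixed positive integer moment of $N_t$ is $O(k\bar\pi)$. Hence $\mathbb E|U_t|^\nu\lesssim1$.

For mixing, note that at most $k$ of the ranges $[\tau,\tau+k)$ meet both $(-\infty,t]$ and $[t+l,\infty)$, and none does if $l\ge k$. Deleting the corresponding terms makes the two parts of $U$ independent. It changes $U$ with probability at most $k\bar\pi$. The mixing coefficient of $U$ is therefore at most $3k\bar\pi1_{\{l<k\}}\lesssim l^{-a}$, which proves the claim.

Below, $\phi:\mathbb R\to[0,1]$ is infinitely differentiable, vanishes outside $[0,1/2]$, and equals $1$ on $[1/8,3/8]$. The constant $\eta>0$ is sufficiently small, and $T$ is large.

(iii) *The first assertion.* Let $M=\lceil T^{\gamma/(m+\gamma)}\rceil$ and $n=T/M$, so that $n^{-\gamma}\asymp M^{-m}$. Take $\psi_l=\sqrt A$ for $0\le l<k$. For $x\in\{0,1\}^M$, put
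$$\pi(u)=\pi_0+\pi_1\sum_{v=1}^Mx_v\,\phi(Mu-v+1),$$
with the following parameters.

| Case | $k$ | $A$ | $\pi_0$ | $\pi_1$ |
|---|---|---|---|---|
| $\gamma=1/2$ | a large constant | $\eta/k$ | $1/2$ | $\eta n^{-1/2}$ |
| $\gamma<1/2$ | $\lceil n^{1/(1+a)}\rceil$ | $(n/k)^{2/\nu}$ | $0$ | $\eta/n$ |

In both cases (B.12) holds, $k\le n/8$, and $|z(u)|\le\eta_0$. The number $\rho=Ak\pi_1$ is of order $\eta^2M^{-m}$ in the first case and $\eta M^{-m}$ in the second.

By (B.11) and the chain rule, $z$ and $\theta_0^{(i)}=\Psi(z)$ have oscillation $O(\rho)$ and $r$th derivatives $O(\rho M^r)$ for $1\le r\le d$. Thus $V_2(z_h)\lesssim\rho^2M\lesssim1$, since $m\ge1/2$. For $I\in\mathcal I_j$,
$$E_I(\theta_0^{(i)})\lesssim\rho\min\{1,(M2^{-j})^d\}\le\rho(M2^{-j})^m\lesssim\eta2^{-jm}.$$
So all $2^M$ processes belong to $\mathcal P$.

On the cell $((v-1)/M,v/M]$, the curve depends only on $x_v$. If $Mu-v+1\in[1/4,3/8]$, changing $x_v$ from $0$ to $1$ adds $\rho(1-h/k)\chi(h)$ to $z_h(u)$. By (B.10), the two possible curves on this cell have squared $L_2$-distance $\gtrsim\rho^2/M$.

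Changing $x_v$ affects at most $n$ of the Bernoulli laws. If $\gamma<1/2$, the total variation distance between the two laws of the data is thus at most $n\pi_1=\eta$. If $\gamma=1/2$, their Kullback–Leibler divergence is at most $4n\pi_1^2=4\eta^2$. In both cases the total variation distance is at most $1/2$.

We conclude by Assouad's argument. Let $x$ be uniform on $\{0,1\}^M$. Estimate $x_v$ by choosing the curve that is closer to $\check\theta$ on the $v$th cell. Each such decision is wrong with probability at least $1/4$. The fraction of wrong decisions is therefore at least $1/8$ with probability at least $1/7$. On that event,
$$\|\check\theta-\theta_0^{(i)}\|_2^2\gtrsim\rho^2\asymp T^{-2m\gamma/(m+\gamma)} .$$

(iv) *The second assertion.* Put
$$k=\lceil T2^{-j}\rceil,\qquad\ell=k/T,\qquad A=\eta\ell^{m-1/p},\qquad\psi_l=\sqrt A\,\phi(l/k).$$
Then $T^{1/(1+a)}\le k\le T/2$. Let $\bar P$ be the law obtained from the constant $\pi(u)=\bar\pi=k^{-1-a}$. Condition (B.12) holds, and $z(u)$ equals a constant $\bar z=O(Ak^{-a})$. Hence this stationary process belongs to $\mathcal P$, with the constant curve $\bar\theta=\Psi(\bar z)$.

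For $0\le\tau\le T-k$, let $P_\tau$ be the law of $W_t+\psi_{t-\tau}G_t$, where $W$ and $G$ are independent. This Gaussian process satisfies (C2), since $G$ is $h_0$-dependent. We associate with it
$$c_u=c_*+A\,\phi^2((uT-\tau)/k)\,\chi .$$
The covariance differences in (C1) vanish for $h>h_0$. For $h\le h_0$, at most $k$ of them are nonzero, and each is $O(1/k)$. Also $V_2(c(\cdot,h))\lesssim A^2$. So (C1) holds.

The corresponding curve $\theta_\tau$ equals $\theta_*^{(i)}$ outside an interval of length $\ell$. It has oscillation $O(A)$ and $d$th derivative $O(A\ell^{-d})$. At a level $j'$ with $2^{-j'}\ge\ell$, at most two of the $E_I(\theta_\tau)$ are nonzero, and they are $O(A)$. At a finer level, $O(\ell2^{j'})$ of them are nonzero, and they are $O(A(\ell2^{j'})^{-d})$. In both cases their $\ell_p$-norm is $O(\eta2^{-j'(m-1/p)})$. Hence $P_\tau$ belongs to $\mathcal P$.

Applying (B.10) on the set where $\phi=1$ gives $\|\theta_\tau-\bar\theta\|_2\ge2\Delta$ for all $\tau$, where $\Delta^2\asymp A^2\ell\asymp2^{-2js}$. The last relation uses $p\le2$.

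Let $\mathcal E=\{\|\check\theta-\bar\theta\|_2\ge\Delta\}$. Suppose first that $P_\tau(\mathcal E)<1/2$ for some $\tau$. Then $\|\check\theta-\theta_\tau\|_2\ge\Delta$ with $P_\tau$-probability at least $1/2\ge\delta_j/2$, as required.

Suppose instead that $P_\tau(\mathcal E)\ge1/2$ for all $\tau$. Under $\bar P$, fewer than $2T$ of the Bernoulli variables affect the data. Conditionally on $B_\tau$ being the only nonzero one among them, the data have law $P_\tau$. Since $\bar\pi T\le1$,
$$\bar P(\mathcal E)\ge\sum_{\tau=0}^{T-k}\bar\pi(1-\bar\pi)^{2T}P_\tau(\mathcal E)\gtrsim\bar\pi T\asymp\delta_j .\qquad\square$$

**Proof of Corollary 4.2.** Let $j^*$ be the largest integer with $C'\delta_{j^*}\le\epsilon$. Then $2^{j^*}\asymp T^b$, with constants depending on $\epsilon$. This choice is admissible for large $T$, because $\gamma/(d+\gamma)<b<1$. Theorem 4.1(i) gives the upper bound.

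For $p\le2$, the lower bound follows from the two parts of Theorem 4.2, with $j=\lfloor b\log_2T\rfloor$. For $p>2$ and $m\ge1$, we have $2sb=2mb\ge2m\gamma/(m+\gamma)$, so part (i) suffices. $\square$
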